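# ONE PRIOR FOR ALL SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

## Bayes Estimators of Minimax Order for Mutual Information, Entropy, and every other Continuous Function of a Distribution.

Abstract: A Bayes estimator is optimal on average over its prior, but it can be far from optimal at the distribution being sampled. Least favorable priors repair this, at the cost of changing the prior whenever the sample size changes. We prove that up to constant factors no such change is needed. For any compact family of distributions and any continuous function on it, one fixed prior attains the minimax mean-squared error at every sample size, up to absolute constant factors in the error and in the number of samples. The posterior variance obeys the same bound. The prior can serve a whole sequence of functions, the k'th at a further cost of order log k in samples, which is unavoidable. In particular, one prior on two-way tables gives Bayes estimators of entropy and mutual information that reach the optimal large-alphabet rate for entropy, which Dirichlet priors miss. The prior is obtained as an equilibrium of transfers of mass, one for each doubling of the sample size.

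## 1. BACKGROUND

Suppose that N independent samples $X^N=(X_1,\dots,X_N)$ are drawn from an unknown distribution $p$ on m states, and that the quantity wanted is $F(p)$. Wolpert and Wolf [1, 2] proposed fixing a prior $\pi$ and reporting the first two moments of $F$ under the posterior $\pi(dq\mid X^N)$. They calculated these moments for entropy, mutual information, chi-squared and covariance, under uniform and Dirichlet priors.

This leaves open which prior to use, and whether any prior competes with the best non-Bayesian estimators. Write $\hat F$ for the posterior mean. The quantity

$$B_\pi(F,p,N)\equiv E_p\!\int (F(q)-F(p))^2\,\pi(dq\mid X^N)=E_p(\hat F-F(p))^2+E_p\mathrm{Var}(F\mid X^N) \tag{1}$$

measures both the error of the Bayes estimator at $p$ and the size of its error bar. Its benchmark is the minimax risk over all estimators $T$,

$$R(F,N)\equiv\inf_T\sup_p E_p(T(X^N)-F(p))^2. \tag{2}$$

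For the entropy $S$ the benchmark is known [3, 4, 5]. By Thm. 1 of [5], when N is at least a constant times $m/\log m$,

$$R(S,N)\asymp\Big(\frac{m}{N\log m}\Big)^2+\frac{\log^2 m}{N}, \tag{3}$$

with absolute implied constants. The estimators attaining Eq. (3) are built by polynomial approximation. Profile maximum likelihood attains the same sample complexity over a range of accuracies [9, 10]. No choice of the Dirichlet parameter attains it [6]. Mixtures of Dirichlet priors are widely used for entropy [7], but in the experiments of [8] a mixture designed for mutual information was generally outperformed by estimators corresponding to no prior on the table.

For a single N, Wald's theory supplies a least favorable prior [11]. That prior depends on N, even for a coin [12], so its user cannot add a sample by Bayes' rule. Our main result removes this dependence. Given any continuous functions $F_1,F_2,\dots$, there is one prior such that

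$$B_\pi(F_k,p,N)\le 1500\;R\Big(F_k,\Big\lfloor \frac{N}{70+8\log_2k}\Big\rfloor\Big)\qquad\text{for all }k,\ p,\ N\ge1. \tag{4}$$

The constants do not depend on m or on the functions, and nothing is assumed about how $R$ decays. The result holds for every family of distributions that is compact in total variation, on any sample space, and for functions with values in metric spaces.

The closest general result we know is that of Ritov, Bickel, Gamst and Kleijn [13]. They show that a uniformly $\sqrt N$-consistent estimator forces the posterior to be $\sqrt N$-consistent on a set of prior probability one. They also point out that a combination of losses yields priors serving several purposes. Equation (4) holds uniformly in $p$, with no exceptional set, for a prior independent of N. Fixed priors with optimal rates are known for Hellinger loss under entropy conditions [14] and in particular models [15]. The difficulties caused by other losses are studied in [16]. The usual way to fix a prior is to mix priors designed for different N with summable weights, as in [14]. With finitely supported components this fails even for a coin (Thm. 10).

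Several ideas in the proof have precedents. A fixed point theorem was used to select a measure by Levin [17], and to select a prior for a single experiment by Müller and Norets [18]. Our covering condition resembles the optimality condition for maximum likelihood mixtures [19]. The function $\sqrt u-1$ of a running maximum appears in [20]. Moving mass scale by scale is how doubling measures are built in [21], and the median argument in Thm. 6 is standard [22]. The new step is to balance all scales at once, at geometrically increasing rates.

In Sec. 2 we construct the prior and apply it. In Sec. 3 we show three respects in which the result is limited. The proof establishes existence; it gives no efficient algorithm, and we have not tried to make its constants small.

## 2. CONSTRUCTION OF THE PRIOR

Section 2a restates the problem and Sec. 2b fixes notation. Sections 2c and 2d contain the intermediate results, Thms. 1-4. The general results are Thms. 5 and 6 in Sec. 2e, and their consequences for the functions of [2] are Thms. 7 and 8 in Sec. 2f. These four statements can be read directly after Sec. 2a.

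## 2a. THE FORM OF THE PROBLEM.

A *model* is a set $\mathcal P$ of probability densities, with respect to a $\sigma$-finite measure $\mu$, which is compact in $L^1(\mu)$. We fix versions $q(x)$ that are jointly measurable in $q$ and $x$. Every closed set of distributions on m states is a model. So is every closed Hölder ball of densities on a cube. The supremum in Eq. (2) is taken over $\mathcal P$. If $F$ takes values in a metric space, differences in the definitions of $B_\pi$ and $R$ are replaced by distances.

Let $N_j\equiv2^j$. *Scale* $j\ge0$ consists of the sample sizes $N_j\le n<2N_j$. A *penalty* at scale j is a function $L_j(q)=L_j(q;X_1,\dots,X_{N_j})$ with values in $[0,\infty]$ such that

i) it is symmetric in the samples,

ii) $E_qL_j(q)^2\le1$ for every $q\in\mathcal P$,

iii) it is an increasing limit of bounded nonnegative functions, each continuous in $q$ and measurable in the samples.

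A large penalty is evidence against $q$. Given one penalty for each scale, we seek a prior whose posterior avoids large penalties, whichever $p$ is sampled.

The plan is as follows. At one scale, the posterior can be corrected by adding mass at distributions that explain the troublesome data. Doing so at every scale may take infinite mass. We therefore *move* the mass, taking it from the penalized distributions that produce the same data. Such a move is nearly invisible to a much smaller sample. Finer scales can consequently be given higher rates of transfer. A given scale is then little disturbed by coarser scales, which are slow, or by finer scales, which are nearly invisible.

## 2b. NOTATION.

Let $q^n\equiv q(X_1)\cdots q(X_n)$. For a signed measure $\nu$ on $\mathcal P$ define the mixture density

$$\langle\nu\rangle_n\equiv\int q^n\,\nu(dq).$$

The posterior is $q^n\pi(dq)/\langle\pi\rangle_n$. We write $E_q^n$ for conditional expectation under $q$ given the first n samples, and $\|f\|_q\equiv(E_qf^2)^{1/2}$. Relations between densities hold almost everywhere.

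The constants used below are

$$s\equiv2^{-1/20},\qquad\delta\equiv1/60,\qquad\zeta_j\equiv2^{-j-1}s^j.$$

They satisfy

$$\Sigma_{l\ge1}s^l<29,\qquad\Sigma_{l\ge1}s^{2l}<14,\qquad\Sigma_{j\ge0}s^{-j}\zeta_j=1. \tag{5}$$

In Secs. 2c and 2d the model is finite, so measures on it are vectors. Products and maxima of vectors are taken componentwise.

## 2c. MOVING MASS AT ONE SCALE.

We begin with a standard fact about symmetric statistics.

**Theorem 1.** If $f$ is symmetric in the first N samples and n divides N, then

$$\|E_q^nf-E_qf\|_q\le(n/N)^{1/2}\|f\|_q .$$

**Proof:** Split the first N samples into $N/n$ blocks of length n. Centered functions of different blocks form orthogonal subspaces. By symmetry, the projections of $f$ on these subspaces have equal norms. The first projection is $E_q^nf-E_qf$. Apply Bessel's inequality. QED.

A *transfer* at scale j is built from a vector $\lambda\ge0$ (the source), a vector $\tau>0$ (the cover), and functions $\ell(q)\ge0$ of the first $2N_j$ samples. We require that $\ell(q)$ be symmetric in the first $N_j$ samples and that $\|\ell(q)\|_q\le\delta$. For n in scale j define

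$$b_n\equiv\Sigma_q\,\lambda(q)\,q^n\,E_q^n\ell(q),\qquad u_n\equiv b_n/\langle\tau\rangle_n. \tag{6}$$

Where $\langle\tau\rangle_n=0$ we also have $b_n=0$, and we put $u_n=0$.

For $v\ge1$ let $t(v)$ be the first n in scale j with $u_n>v$, or $\infty$ if there is none. For $1\le U\le\infty$ define

$$g^U\equiv\int_1^U 1\{t(v)<\infty\}\,\frac{dv}{2\sqrt v},\qquad w^U\equiv\int_1^U\frac{1\{t(v)<\infty\}}{u_{t(v)}}\,\frac{dv}{2\sqrt v}. \tag{7}$$

The superscript is dropped when $U=\infty$. These functions are symmetric in the first $N_j$ samples. Direct integration, using $u_{t(v)}>v$, gives

$$g=\big(\max_n\sqrt{u_n}-1\big)_+,\qquad g^U\le U^{1/2},\qquad w\le1,\qquad0\le w-w^U\le U^{-1/2}. \tag{8}$$

The transfer is the signed vector

$$D\equiv G\tau-r\lambda,\qquad\text{where }G(q)\equiv E_qg,\quad r(q)\equiv E_q[\ell(q)w]. \tag{9}$$

To measure its visibility at a coarser scale $i<j$, take $U=2^{(j-i)/2}$ and define

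$$e_i(q)\equiv\big|E_q^{2N_i}g^U-E_qg^U\big|+\big|E_q^{2N_i}[\ell(q)w^U]-E_q[\ell(q)w^U]\big|+\delta U^{-1/2}. \tag{10}$$

Since $2N_i\le N_j$, this is a symmetric function of the first $2N_i$ samples.

**Theorem 2.** Every transfer at scale j has the following properties.

(2.1) $0\le r\le\delta$, and $G\tau$ and $r\lambda$ have equal total mass.

(2.2) If $i<j$ then $\|e_i(q)\|_q\le2s^{5(j-i)}$.

(2.3) If $i<j$ and $n\le2N_i$ then

$$\langle D\rangle_n\ge-\Sigma_q\,(\tau+\lambda)(q)\;q^n\,E_q^ne_i(q).$$

**Proof:** Let $f\ge0$ be a bounded function of the first $N_j$ samples. For n in scale j, the event $t(v)=n$ depends only on the first n samples. On this event $\langle\tau\rangle_n=b_n/u_n$. Therefore

$$\Sigma_q\tau(q)E_q\big[f\,1\{t(v)=n\}\big]=\Sigma_q\lambda(q)E_q\big[f\,\ell(q)\,1\{t(v)=n\}/u_n\big].$$

Sum over n and integrate over $v$ as in Eq. (7). For every $U$ this gives

$$\Sigma_q\tau(q)E_q[f g^U]=\Sigma_q\lambda(q)E_q[f\,\ell(q)w^U]. \tag{11}$$

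Taking $f=1$ and $U=\infty$ gives the equality of masses. Also $r(q)\le E_q\ell(q)\le\delta$. This proves (2.1).

For (2.2) put $l=j-i$. By Thm. 1 and Eq. (8),

$$\|e_i(q)\|_q\le\sqrt2\,2^{-l/2}\,(2^{l/4}+\delta)+\delta\,2^{-l/4}\le2\cdot2^{-l/4}=2s^{5l}.$$

For (2.3), let $f$ in Eq. (11) range over functions of the first $2N_i$ samples. This gives

$$\Sigma_q\tau(q)\,q^{2N_i}E_q^{2N_i}g^U=\Sigma_q\lambda(q)\,q^{2N_i}E_q^{2N_i}[\ell(q)w^U].$$

By Eqs. (8) and (10),

$$G(q)\ge E_q^{2N_i}g^U-e_i(q),\qquad r(q)\le E_q^{2N_i}[\ell(q)w^U]+e_i(q).$$

Insert these bounds in $\langle D\rangle_{2N_i}$. The conditional expectations cancel, leaving (2.3) for $n=2N_i$. For smaller n, integrate out the later samples. QED.

## 2d. BALANCING THE SCALES.

Fix penalties $L_0,\dots,L_J$ and a probability vector $\pi_0>0$. All scale indices in this subsection run from 0 to J.

A *state* is a list $(\pi,\tau_0,\dots,\tau_J)$ in which $\pi$ is a probability vector, $\tau_j\ge\zeta_j\pi_0$, and each $\tau_j$ has total mass at most 1. The states form a nonempty compact convex set. Given a state, define the sources

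$$\lambda_j\equiv\pi+\Sigma_{k>j}\,s^{2(k-j)}\tau_k. \tag{12}$$

By Eq. (5) each has total mass below 15.

We now construct a transfer at each scale, working from J down to 0. Suppose this has been done for all $k>j$. Let $e_{jk}$ be the function of Eq. (10) that measures the transfer at scale k from scale j. Put

$$\ell_j(q)\equiv\delta^2\Big(L_j(q)+\Sigma_{k>j}\,s^{-4(k-j)}e_{jk}(q)\Big). \tag{13}$$

Thus scale j is made responsible both for its own penalty and for the disturbance from finer scales. The function $\ell_j(q)$ has the required symmetry. By (2.2) and Eq. (5), its norm is at most $59\delta^2\le\delta$. So $(\lambda_j,\tau_j,\ell_j)$ defines a transfer. We denote its parts by $g_j$, $G_j$, $r_j$ and $D_j$.

**Theorem 3.** There is a state for which

(3.1) $G_j\le1$ for all j,

(3.2) $D_j\ge\tau_j-\zeta_j\pi_0-\delta\lambda_j$ for all j,

(3.3) $\pi=\pi_0+\Sigma_j\,s^{-j}D_j$.

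**Proof:** For any state let $\nu\equiv\pi_0+\Sigma_js^{-j}D_j$. By (2.1) its components sum to 1, so its positive part $\nu_+$ has mass at least 1. Define a new state by

$$\pi\mapsto\nu_+/\Sigma_q\nu_+(q),\qquad\tau_j\mapsto\max(\zeta_j\pi_0,\;G_j\tau_j). \tag{14}$$

By (2.1) the new $\tau_j$ has mass at most $\zeta_j+15\delta\le1$, so this is indeed a state. The map is continuous (see App. A). By Brouwer's theorem it has a fixed point.

At the fixed point, $\tau_j-\zeta_j\pi_0\le G_j\tau_j\le\tau_j$. Since $\tau_j>0$ and $r_j\le\delta$, this gives (3.1) and (3.2).

Suppose that $\nu(q)\le0$ for some $q$. Then $\pi(q)=0$, and (3.2) with Eqs. (5) and (12) gives

$$\nu(q)\ge\big(1-\delta\,\Sigma_{l\ge1}s^{3l}\big)\,\Sigma_ks^{-k}\tau_k(q)>0,$$

a contradiction. Hence $\nu$ is a probability vector and $\pi=\nu$, which is (3.3). QED.

The next result extracts from the single equation (3.3) a separate bound for each scale. Its constants do not depend on J.

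**Theorem 4.** For the state of Thm. 3, and every n in scale j,

(4.1) $\langle\tau_j\rangle_n\le40\,\delta^{-2}(1+g_j)^2\,\langle\pi\rangle_n$,

(4.2) $\Sigma_q\pi(q)\,q^nL_j(q)\le40\,\delta^{-4}(1+g_j)^4\,\langle\pi\rangle_n$.

**Proof:** Drop the subscript n. Let $b$ and $u$ be the quantities of Eq. (6) for scale j. We have two lower bounds on $\langle D_k\rangle$. For every k, (3.2) gives

$$\langle D_k\rangle\ge\langle\tau_k\rangle-\zeta_k\langle\pi_0\rangle-\delta\langle\lambda_k\rangle. \tag{15}$$

For $k>j$, Eq. (12) gives $\tau_k+\lambda_k\le s^{-2(k-j)}\lambda_j$. So by (2.3),

$$\langle D_k\rangle\ge-\varepsilon_k,\qquad\varepsilon_k\equiv s^{-2(k-j)}\,\Sigma_q\lambda_j(q)\,q^nE_q^ne_{jk}(q). \tag{16}$$

Let $a\ge0$ be an integer and put $K=j+a$. Comparison with Eqs. (6) and (13) shows that

$$\Sigma_{k>K}\,s^{-k}\varepsilon_k\le s^{a-j}\,\delta^{-2}\,b. \tag{17}$$

In (3.3), bound $\langle D_k\rangle$ by an average of Eqs. (15) and (16), giving the first the weight $\min(1,s^{2(k-K)})$. Equation (16) is then used only for $k>K$. The coefficient of Eq. (15) becomes

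$$W_k\equiv s^{-k}\min(1,s^{2(k-K)})=s^{-K}s^{|k-K|}.$$

Since $\Sigma_kW_k\zeta_k\le1$, the terms containing $\pi_0$ have a nonnegative sum. Discarding them leaves

$$\langle\pi\rangle\ge\Sigma_kW_k\langle\tau_k\rangle-\delta\,\Sigma_kW_k\langle\lambda_k\rangle-s^{a-j}\delta^{-2}b. \tag{18}$$

Now $\Sigma_kW_k\le59s^{-K}$, and $W_k\le s^{-(k'-k)}W_{k'}$ for $k<k'$. Expanding each $\lambda_k$ by Eq. (12) therefore gives

$$\Sigma_kW_k\langle\lambda_k\rangle\le59\,s^{-K}\langle\pi\rangle+29\,\Sigma_kW_k\langle\tau_k\rangle.$$

Substitute this in Eq. (18) and use $\delta=1/60$ and $s^{-K}\ge1$. The result is

$$\tfrac12\,\Sigma_kW_k\langle\tau_k\rangle\le2s^{-K}\langle\pi\rangle+s^{a-j}\delta^{-2}b.$$

Keep only the term $k=j$, for which $W_j=s^{-j}$. Since $b=u\langle\tau_j\rangle$, we obtain

$$\langle\tau_j\rangle\le4s^{-a}\langle\pi\rangle+2s^a\delta^{-2}u\,\langle\tau_j\rangle. \tag{19}$$

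This holds for every integer $a\ge0$, so $a$ may be chosen according to the data. Let $\bar u\equiv\max(1,u)$, and take the least $a$ with $s^{-a}\ge4\delta^{-2}\bar u$. Then $s^{-a}\le5\delta^{-2}\bar u$, and the last term of Eq. (19) is at most $\langle\tau_j\rangle/2$. Hence

$$\langle\tau_j\rangle\le40\,\delta^{-2}\,\bar u\,\langle\pi\rangle.$$

By Eq. (8), $\bar u\le(1+g_j)^2$, which proves (4.1).

Finally, $\lambda_j\ge\pi$ and $\ell_j\ge\delta^2L_j$ give

$$\delta^2\,\Sigma_q\pi(q)q^nL_j(q)\le b\le\bar u\,\langle\tau_j\rangle.$$

Combined with (4.1), this proves (4.2). QED.

## 2e. ONE PRIOR FOR ALL SCALES.

We return to a general model. The first result says that one prior respects any prescribed sequence of penalties.

**Theorem 5.** Let $\mathcal P$ be a model, and let $L_0,L_1,\dots$ be penalties. There is a prior $\pi$ on $\mathcal P$ whose posterior is defined almost surely under every $p\in\mathcal P$, and which satisfies, for every $p$ and j,

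$$E_p\max_{N_j\le n<2N_j}\Big(\int L_j(q)\,\pi(dq\mid X^n)\Big)^{1/4}\le302. \tag{20}$$

**Proof:** First take a finite model and finitely many scales, and use the prior of Thm. 3. The posterior is defined almost surely by (4.1). By (4.2), the maximum in Eq. (20) is at most

$$40^{1/4}\cdot60\,(1+g_j)\le151(1+g_j).$$

By (3.1), $E_pg_j\le1$. This proves Eq. (20) in the finite case. The general case follows by taking a weak limit of these priors (see App. B). QED.

Our main result follows by choosing penalties that measure disagreement with good estimators.

**Theorem 6.** Let $\mathcal P$ be a model, and let $F_1,F_2,\dots$ be continuous maps from $\mathcal P$ to metric spaces. There is a prior $\pi$ on $\mathcal P$ such that for all k, all $p\in\mathcal P$ and all $N\ge1$,

$$B_\pi(F_k,p,N)\le1500\;R\big(F_k,\lfloor N/c_k\rfloor\big),\qquad c_k\equiv70+8\log_2k.$$

**Proof:** Fix j and k, and write $d$ for the metric. Put

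$$h=17+\lceil2\log_2k\rceil,\qquad n=\lfloor N_j/(2h-1)\rfloor,\qquad\rho^2=1.1\,R(F_k,n).$$

Assume for now that $\rho>0$. Choose an n-sample estimator whose risk is at most $\rho^2$ throughout $\mathcal P$. (If $n=0$ it is a constant.) Apply it to $2h-1$ disjoint blocks of the first $N_j$ samples, obtaining $T_1,\dots,T_{2h-1}$. Let $Z(q)$ be the median of the numbers $d(T_i,F_k(q))/\rho$. Two majorities share an index, so for all $p$, $q$ and all data,

$$d(F_k(p),F_k(q))\le\rho\,(Z(p)+Z(q)). \tag{21}$$

By Chebyshev's inequality and independence, the probability under $q$ that $Z(q)>t$ is at most $\binom{2h-1}{h}t^{-2h}\le4^ht^{-2h}$. Therefore

$$E_q(Z(q)-4)_+^{16}\le\int_4^\infty16\,t^{15}\,4^ht^{-2h}\,dt\le4^{16-h}\le\frac1{4k^4}. \tag{22}$$

Let $Z_{jk}(q)$ be the average of $Z(q)$ over all orderings of the first $N_j$ samples. It is continuous in $q$ and still satisfies Eq. (21). By convexity it satisfies Eq. (22) as well. Define

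$$L_j(q)\equiv\Sigma_k(Z_{jk}(q)-4)_+^8.$$

Its norm under $q$ is at most $\Sigma_k1/(2k^2)<1$, so $L_j$ is a penalty. Let $\pi$ be the prior of Thm. 5.

Take N in scale j. We have $Z_{jk}^2\le32+2L_j^{1/4}$. This gives $E_pZ_{jk}(p)^2\le34$. With Jensen's inequality and Eq. (20), it also gives

$$E_p\int Z_{jk}(q)^2\,\pi(dq\mid X^N)\le32+604=636.$$

By Eq. (21),

$$B_\pi(F_k,p,N)\le2\rho^2(34+636)=1474\,R(F_k,n). \tag{23}$$

Since $N_j>N/2$ and $4h-2\le c_k$, we have $n\ge\lfloor N/c_k\rfloor$. The claim follows because $R$ is nonincreasing in the sample size.

If $\rho=0$, omit the k'th term from $L_j$. In that case $F_k(q)\ne F_k(p)$ forces $q$ and $p$ to be mutually singular. By Fubini's theorem such $q$ almost surely have posterior mass zero, so $B_\pi(F_k,p,N)=0$. QED.

## 2f. BAYES ESTIMATORS FOR MUTUAL INFORMATION AND OTHER FUNCTIONS.

Let $\mathcal P$ be the set of all two-way tables $p=(p_{ij})$ of a given shape, with $m\ge2$ cells. The mutual information is

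$$M(p)=S((p_{i\cdot}))+S((p_{\cdot j}))-S(p).$$

Attach fixed scores in $[-1,1]$ to the rows and columns.

**Theorem 7.** There is an absolute constant C, and a single prior on $\mathcal P$, for which the following hold at every table $p$.

(7.1) Let $F$ be the mutual information, the joint entropy, or either marginal entropy. For all $N\ge Cm/\log m$,

$$B_\pi(F,p,N)\le C\Big[\Big(\frac m{N\log m}\Big)^2+\frac{\log^2m}N\Big].$$

(7.2) Let $F$ be the average or variance of the row score, or the covariance of the two scores. Then $B_\pi(F,p,N)\le C/N$ for all $N\ge1$.

(7.3) Let $Q(n)$ be the minimax expected $\ell_1$ error for estimating the sorted list of the $p_{ij}$. For every 1-Lipschitz $f$ and all $N\ge1$, the Bayes estimator of $\Sigma_{ij}f(p_{ij})$ has mean absolute error at most $1500\,Q(\lfloor N/94\rfloor)$.

**Proof:** Apply Thm. 6 to the seven functions in (7.1) and (7.2), together with the sorted list under the metric $\|\cdot\|_1^{1/2}$. For these eight functions $c_k\le94$.

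A margin is a distribution on at most m states, so its entropy has minimax risk at most $R(S,n)$. Hence $R(M,n)\le9R(S,n)$, and (7.1) follows from Eq. (3).

For the functions in (7.2), sample moments show that $R(F,n)$ is at most a constant times $1/(n+1)$.

For (7.3), the values of $\Sigma_{ij}f(p_{ij})$ at two tables differ by at most the $\ell_1$ distance between their sorted lists. QED.

In particular, this prior estimates entropy and mutual information with vanishing error as soon as $N\log m/m\to\infty$. That can happen while almost every cell is still empty.

Chi-squared is continuous on any closed set of tables with positive margins, so Thm. 6 applies to it on such a model. The theorem applies equally to a Hölder ball of densities, with $F$ the differential entropy, the value at a point, or the density itself in the supremum norm.

Over any finite range of sample sizes, the prior may be taken to be of the kind treated in [2].

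**Theorem 8.** Let $\mathcal P$ be the full simplex, let $F_1,\dots,F_K$ be real and continuous, and fix $N_{\max}$. Then Eq. (4) holds for $k\le K$ and $N\le N_{\max}$ with a finite mixture of Dirichlet priors having integer parameters.

**Proof:** Let $\pi$ be the prior of Thm. 6. Its posterior is defined almost surely under the uniform distribution, so every data sequence has positive marginal probability. The finitely many posterior moments involved are therefore weakly continuous in the prior at $\pi$. Hence so are the quantities $B_\pi(F_k,p,N)$, uniformly in $p$.

Mixtures of the stated kind are weakly dense, because the Dirichlet prior with parameters $\lfloor tq_i\rfloor+1$ tends to the point mass at $q$ as $t\to\infty$. A nonconstant continuous function on the simplex has positive minimax risk, so the gap between 1474 and 1500 absorbs the approximation error. QED.

The posterior moments are then ratios of finite linear combinations of the integrals $I[\cdot,\cdot]$ of [2].

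## 3. LIMITS OF THE RESULT

The first limitation is that $c_k$ must grow like $\log k$.

**Theorem 9.** For every K there is a finite model with functions $F_1,\dots,F_K$ such that $R(F_k,n)\le e^{-n/32}$, and such that the following holds. If $(3/2)^N\le K/2$, every prior has $B_\pi(F_k,p,N)\ge1/2$ for some k and $p$.

**Proof:** A sample consists of K independent bits. Under $p_k$, bit k equals 1 with probability 3/4 and the others are fair. Let $F_k$ be the indicator of $p_k$. Comparing the frequency of bit k with 5/8 gives the bound on $R$, by Hoeffding's inequality.

The law of N samples from $p_k$ is at most $(3/2)^N$ times the uniform law. Therefore

$$\Sigma_kE_{p_k}\pi(\{p_k\}\mid X^N)\le(3/2)^N\le K/2.$$

Some term of this sum is at most 1/2, and $B_\pi(F_k,p_k,N)$ is one minus that term. QED.

The remaining two results concern a coin with bias $\theta$. Write $P_\theta$ for the law of N tosses. For any event A, the Cauchy-Schwarz inequality gives

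$$P_\theta(A)^2\le P_\eta(A)\;E_\eta(P_\theta/P_\eta)^2=P_\eta(A)\Big(1+\frac{(\theta-\eta)^2}{\eta(1-\eta)}\Big)^N. \tag{24}$$

**Theorem 10.** Let $F(\theta)=\theta$ on $[0,1]$. If $\pi$ has an atom in $(0,1)$, then $N\sup_\theta B_\pi(F,\theta,N)\to\infty$.

**Proof:** Let $\eta$ be the atom. An infinite sequence of tosses determines the bias, so by martingale convergence the posterior mass of $\eta$ tends to 1 under $P_\eta$. By Eq. (24), it also tends to 1 in probability under $\theta=\eta+t/\sqrt N$, for each fixed t. At these points $NB_\pi\ge t^2(1-o(1))$, and t is arbitrary. QED.

Here $R(F,N)\le1/(4N)$.따라 So no countable mixture of finitely supported priors satisfies Eq. (4).

Finally, Thm. 6 keeps posterior error bars from being too long. In [2] they are also used to bound the error through Chebyshev's inequality, and one might ask that this bound be valid at every $p$. In general that requirement cannot be added to Thm. 6.

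**Theorem 11.** Take the coins with biases $\theta_i=1/2+2^{-i}$, $2\le i\le\infty$, and the continuous functions $F_1(\theta_i)=\theta_i$ and $F_2(\theta_i)=1/i$. Suppose that $B_\pi(F_1,\theta,N)\le C/N$ for all $\theta$ and N. Sample from $\theta_\infty$ with $N=4^i$. Then for every fixed z, the probability that $F_2(\theta_\infty)$ lies within z posterior standard deviations of $\hat F_2$ tends to zero as $i\to\infty$.

**Proof:** Write $\pi_i$ and $P_i$ for the prior mass and the data law of $\theta_i$.

First take $N=t4^i$, with an integer $t\ge64C$. All other biases are at least $2^{-i-1}$ from $\theta_i$, so their expected posterior mass under $P_i$ is at most 1/16. Thus $\theta_i$ has posterior mass at least 1/2 on an event A with $P_i(A)\ge7/8$. On A we have $\Sigma_{l>i}\pi_lP_l\le\pi_iP_i$. By Eq. (24), $P_l(A)\ge c\equiv(7/8)^2e^{-6t}$ for $i<l\le\infty$. Summing over A gives $\pi_i\ge c\,\Sigma_{l>i}\pi_l$. It follows that $\pi_\infty=0$ and

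$$\pi_{i+a}\le c^{-1}(1+c)^{1-a}\,\pi_i\qquad(a\ge1). \tag{25}$$

Now sample from $\theta_\infty$ with $N=4^i$, and let V be the posterior mean of $(F_2-1/i)^2$.

At $\theta_{i-a}$ the integrand is at most $a^2(a+1)^2/i^4$, and the expected posterior mass is at most $C4^{-a}$. So these points contribute $O(i^{-4})$ to V in expectation.

At $\theta_{i+a}$ the integrand is at most $a^2/i^4$, and the posterior mass is at most

$$\frac{\pi_{i+a}}{\pi_i}\cdot\frac{P_{i+a}}{P_\infty}\cdot\frac{P_\infty}{P_i}.$$

The second factor has mean 1. The third does not depend on $a$ and has mean at most $e^6$. With Eq. (25), this shows that $i^4V$ is bounded in probability.

Hence $|\hat F_2-1/i|$ and the posterior standard deviation are both $O(i^{-2})$ in probability, while $F_2(\theta_\infty)=0$. QED.

We have not settled whether valid error bars can be added for entropy and mutual information in particular. Nor do we know whether a prior satisfying Thm. 7 can have an efficiently computable posterior.

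## APPENDICES

## A. CONTINUITY OF THE MAP ON STATES

We show by downward induction on j that $\ell_j(q)$ depends continuously on the state in the norm $\|\cdot\|_q$, and that $G_j$ and $r_j$ are continuous. For $j=J$, the function $\ell_j$ does not depend on the state.

Suppose that $\ell_j$ is continuous. By Eq. (6), each $b_n$ is continuous in $L^1(\mu^n)$. For $p\in\mathcal P$,

$$p^nu_n=b_n\cdot p^n/\langle\tau_j\rangle_n.$$

The last ratio is pointwise continuous in $\tau_j$ and bounded by $1/(\zeta_j\pi_0(p))$. By dominated convergence, $u_n$ is continuous in $L^1$ under $p$. By Eq. (8), $g$ is a Lipschitz function of the finite vector $(u_n)$, so $G_j$ is continuous.

For finite $U$, the quantities $g^U$ and $w^U$ are bounded continuous functions of $(u_n)$, and so is $w$. Indeed $t(v)$ is locally constant in $(u_n)$ unless $v$ equals one of its entries, so dominated convergence applies in Eq. (7). Consequently $g^U$, $\ell_j(q)w^U$ and $\ell_j(q)w$ are continuous in $\|\cdot\|_q$. This gives the continuity of $r_j$.

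Conditional expectation is a contraction, so every $e_{ij}(q)$ with $i<j$ is continuous as well. Equation (13) completes the induction. The denominator in Eq. (14) is at least 1, so that map is continuous.

## B. PASSAGE TO COMPACT MODELS AND ALL SCALES

Let $p_1,p_2,\dots$ be dense in $\mathcal P$. Apply Thm. 3 to the model $\{p_1,\dots,p_J\}$ and scales $0,\dots,J$. Take $\pi_0$ proportional to the measure giving mass $2^{-i}$ to $p_i$. Call the resulting prior $\pi^J$. By compactness, a subsequence converges weakly to a prior $\pi$ on $\mathcal P$.

Let $f(q)$ be a bounded function of $q$ and the first n samples, continuous in $q$ and measurable in the samples. The map $q\mapsto f(q)q^n$ is continuous from $\mathcal P$ to $L^1(\mu^n)$. By a partition of unity, it is a uniform limit of finite sums of continuous scalar functions times fixed elements of $L^1$. Hence along the subsequence

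$$\int f(q)\,q^n\,\pi^J(dq)\to\int f(q)\,q^n\,\pi(dq)\quad\text{in }L^1(\mu^n). \tag{B.1}$$

For any finite collection of $f$ and n, a further subsequence converges almost everywhere.

We first check that the limiting posterior is defined. Fix i, and fix n in scale j. For large J we have $\langle\tau_j\rangle_n\ge\zeta_j2^{-i}p_i^n$. By (4.1) and (3.1),

$$E_{p_i}\big(p_i^n/\langle\pi^J\rangle_n\big)^{1/2}$$

is bounded independently of J. Fatou's lemma and Eq. (B.1) with $f=1$ show that $\langle\pi\rangle_n>0$ almost surely under $p_i$. The probability of a fixed event is continuous in $p$, so the same holds under every $p\in\mathcal P$.

Now let $f\le L_j$ be one of the approximating functions in condition iii) of Sec. 2a. For large J, Eq. (20) holds with $f$, $\pi^J$ and $p_i$ in place of $L_j$, $\pi$ and $p$. By Eq. (B.1), the positivity just proved, and Fatou's lemma, it holds with $f$, $\pi$ and $p_i$. Monotone convergence replaces $f$ by $L_j$.

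Finally, the expectation of a fixed nonnegative function of finitely many samples is lower semicontinuous in $p$. So Eq. (20) extends from the $p_i$ to all of $\mathcal P$. This completes the proof of Thm. 5.
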